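\documentclass[11pt]{article}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\pr}[2]{\lfloor #1,#2\rfloor}
\DeclareMathOperator{\co}{co}

\title{Distances between maximally positive sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} For two maximally positive sets in an SSD space, consider the least $\varepsilon$ such that one of them lies in the biggest $\varepsilon$-enlargement of the other. We show that $\sqrt\varepsilon$ is an extended metric and study its geometry. In SSDB spaces it is complete and geodesic, it satisfies the theorems of Helly, Jung and Kirszbraun with the Euclidean constants, and every isometry group with a bounded orbit has a fixed point. For the maximally monotone operators on a Banach space $X$, each of the first five properties is equivalent to the reflexivity of $X$. In particular, $X$ is reflexive if and only if every $\delta$-monotone set lies in the $\delta/2$-enlargement of a maximally monotone operator. If $X$ is not quasi-reflexive, this fails with any constant in place of $1/2$.

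\section{Introduction}

Positive sets in symmetrically self-dual (SSD) spaces are a generalization of monotone sets due to Simons (see \cite{simons}). Bo\c t and Csetnek \cite{bc} carried over to them the enlargements of \cite{bis,bs}. The biggest enlargement $E^A$ of a maximally $q$-positive set $A$ satisfies an $n$-point transportation formula, as well as the estimate
$$q(b_1-b_2)\ge-(\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2})^2\quad\mbox{for } b_1\in E^A(\varepsilon_1),\ b_2\in E^A(\varepsilon_2).$$
In these results $A$ is fixed. When $A$ varies, the estimate becomes the triangle inequality for a distance $d$ on the family of all maximally $q$-positive sets. In a Hilbert space with $q=-\frac12\|\cdot\|^2$ these sets are the singletons, and $d$ is a multiple of the Hilbert distance. We ask how much of this Hilbert geometry survives when $q$ is indefinite.

The closest earlier work known to us concerns Lorentzian signature, where the largest timelike distance between two hypersurfaces is used as a metric (see \cite{be}). Lange and Peteranderl \cite{lp} gave conditions under which the space of Cauchy hypersurfaces is complete for this metric and, in the spatially compact case, geodesic. For monotone operators in Hilbert spaces, Vladimirov's pseudo-distance \cite{vlad} is a weighted version of $d^2$, but it is not a metric. The Bregman-type distances of \cite{bml} compare two operators at a given pair of points.

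Section 2 fixes the notation and states the known results that we use. In Section 3 we define $d$ in an arbitrary SSD space. We also show that the inequality in the transportation formula has to be tested only on simplices on which $q$ is negative definite.

In Section 4 we combine this with a theorem of Mart\'inez-Legaz and Svaiter \cite{ms}, as extended in \cite{gms}, to describe the subsets of enlargements in SSDB spaces. This leads to completeness, to the theorems of Helly, Jung and Kirszbraun, and to a fixed point theorem. The part of the dimension is played by the negative index of $q$. For instance, the balls in the space of all maximally monotone operators on $\R^n$ have Helly number $n+1$.

Section 5 contains the main result, Theorem \ref{main}, which says that this geometry characterizes reflexivity. On every nonreflexive Banach space we construct a Cauchy sequence of maximally monotone operators without a limit, and two such operators at distance one with no third between them. Finally, on every space which is not quasi-reflexive, we find an approximately monotone set that is contained in no set $E^A(\varepsilon)$ with $A$ maximally monotone.

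\section{Preliminary notions and results}

An \emph{SSD space} is a nonzero real vector space $B$ with a symmetric bilinear form $\pr{\cdot}{\cdot}$. We write $q(b)=\frac12\pr bb$. For $\delta\ge0$ we call a nonempty set $S\subseteq B$ \emph{$\delta$-positive} if $q(s-s')\ge-\delta$ for all $s,s'\in S$. The case $\delta=0$ gives the \emph{$q$-positive} sets, and $\M(B)$ denotes the family of the maximal ones. The \emph{negative index} $m\in\{0,1,\dots,\infty\}$ of $B$ is the supremum of the dimensions of the subspaces on which $q$ is negative definite. We put
$$\kappa_m=\frac{m}{2(m+1)}\quad(m<\infty),\qquad\kappa_\infty=\frac12.$$
An \emph{SSDB space} is an SSD space with a complete norm for which $b\mapsto\pr{\cdot}{b}$ is an isometry of $B$ onto $B^*$.

\begin{example}
Let $X$ be a nonzero real Banach space and $B=X\times X^*$, with $\pr{(x,x^*)}{(y,y^*)}=y^*(x)+x^*(y)$. Then $\M(B)$ consists of the maximally monotone sets, and the $\delta$-positive sets are the $\delta$-monotone ones (cf. \cite{ves}). The negative index is $\dim X$, understood as $\infty$ when $X$ is infinite-dimensional. If $X$ is reflexive, then $B$ is an SSDB space under the norm $(\|x\|^2+\|x^*\|^2)^{1/2}$.
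\end{example}

For a convex combination $\bar b=\sum_i\alpha_ib_i$ put $V=\sum_i\alpha_iq(b_i)-q(\bar b)$. Expanding the squares gives
\begin{equation}\label{var}
V=\frac12\sum_{i,j}\alpha_i\alpha_jq(b_i-b_j)=\sum_i\alpha_iq(b_i-c)-q(\bar b-c)\quad\mbox{for all }c\in B.
\end{equation}
For a nonempty set $S\subseteq B$ let
$$\Phi_S(b)=\sup_{s\in S}\big(\pr bs-q(s)\big),\qquad\lambda_S(b)=\Phi_S(b)-q(b)=\sup_{s\in S}\big(-q(b-s)\big).$$
A nonempty set $A$ belongs to $\M(B)$ if and only if $A=\{b:\lambda_A(b)\le0\}$. In this case $\lambda_A\ge0$, and the \emph{biggest enlargement} of $A$ is
$$E^A(\varepsilon)=\{b\in B:\lambda_A(b)\le\varepsilon\},\qquad\varepsilon\ge0.$$
Its graph is denoted by $G(E^A)\subseteq\R_+\times B$. Since $\Phi_A$ is convex and $\Phi_A\ge q$, every convex combination of points $b_i\in E^A(\varepsilon_i)$ satisfies
\begin{equation}\label{tr}
\sum_i\alpha_i\varepsilon_i+V\ge0.
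\end{equation}
This is the inequality in the transportation formula of \cite[Section 3]{bc}. For two points, with $\alpha_1:\alpha_2=\sqrt{\varepsilon_2}:\sqrt{\varepsilon_1}$ and a passage to the limit if $\varepsilon_1\varepsilon_2=0$, it gives (cf. \cite{bs,bc} and \cite[Lemma 2.6]{simons})
\begin{equation}\label{two}
q(b_1-b_2)\ge-(\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2})^2.
\end{equation}

\begin{theorem}[cf. \cite{ms} and {\cite[Theorem 32]{gms}}]\label{minimal}
Let $B$ be an SSDB space. Every minimal element of the set of convex functions $h:B\to\R\cup\{+\infty\}$ with $h\ge q$ is of the form $\Phi_A$ with $A\in\M(B)$.
\end{theorem}

The infimum of a chain of such functions is again convex and not smaller than $q$. By Zorn's lemma, every convex $h\ge q$ on an SSDB space therefore majorizes some $\Phi_A$ with $A\in\M(B)$.

We also need three classical facts. Recall that $X$ is \emph{quasi-reflexive} if $\dim X^{**}/X<\infty$.

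\begin{theorem}\label{banach}
Let $X$ be a Banach space.
\begin{enumerate}
\item[(i)] {\rm(\cite{singer,pel})} If $X$ is not reflexive, it contains a basic sequence $(e_n)$ with $\inf_n\|e_n\|>0$ and $\sup_n\|e_1+\dots+e_n\|<\infty$.
\item[(ii)] {\rm(\cite{dj})} If $X$ is not quasi-reflexive, there are a basic sequence $(z_n)$ in $X$ with $\inf_n\|z_n\|>0$ and pairwise disjoint infinite sets $D_1,D_2,\ldots\subseteq\N$ such that $\sup_N\|\sum_{n\in D_k,\,n\le N}z_n\|<\infty$ for every $k$.
\item[(iii)] {\rm(\cite{ros})} If $X$ contains no isomorphic copy of $\ell^1$, every bounded sequence in $X$ has a weakly Cauchy subsequence.
\end{enumerate}
\end{theorem}

The next lemma lifts examples from a quotient of a subspace. For subspaces this device appears in \cite{bueno,bbwy}.

\begin{lemma}\label{lift}
Let $X_0\subsetneq X_1$ be closed subspaces of $X$. Put $Y=X_1/X_0$ and $Z=X_1\times X_0^\perp$, and let $\pi:Z\to Y\times Y^*$ be the canonical surjection. For every nonempty $S\subseteq Y\times Y^*$,
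$$\lambda_{\pi^{-1}(S)}=\lambda_S\circ\pi\ \mbox{ on }Z,\qquad\lambda_{\pi^{-1}(S)}=+\infty\ \mbox{ outside }Z.$$
Hence $\pi^{-1}(S)$ is maximally monotone, or $\delta$-monotone, whenever $S$ is. Moreover, if $C\in\M(X\times X^*)$ and $C\subseteq Z$, then $\pi(C)\in\M(Y\times Y^*)$.
\end{lemma}

\begin{proof}
We have $q\circ\pi=q$ on $Z$, which gives the first formula and the last assertion. If $b\notin Z$, there is $r\in\ker\pi=X_0\times X_1^\perp$ with $\pr br\ne0$. For $s\in\pi^{-1}(S)$ the function $t\mapsto q(b-s-tr)=q(b-s)-t\pr br$ is then unbounded below, which gives the second formula.
\end{proof}

\section{The enlargement distance in SSD spaces}

In this section $B$ is an arbitrary SSD space.

\begin{definition}
The \textbf{enlargement distance} between $A,C\in\M(B)$ is
$$d(A,C)=\Big(\sup_{a\in A,\,c\in C}\big(-q(a-c)\big)\Big)^{1/2}=\sup_{c\in C}\sqrt{\lambda_A(c)}\in[0,+\infty].$$
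A \textbf{ball} is a set $\Ball(A,r)=\{C\in\M(B):d(A,C)\le r\}$ with $0\le r<\infty$.
\end{definition}

Thus $C\in\Ball(A,r)$ is equivalent to $C\subseteq E^A(r^2)$, and also to $A\subseteq E^C(r^2)$.

\begin{proposition}
The function $d$ is an extended metric on $\M(B)$.
\end{proposition}

\begin{proof}
Clearly $d$ is symmetric. We have $d(A,C)=0$ exactly when $A\cup C$ is $q$-positive, that is, when $A=C$. If $r=d(A,C)<\infty$, then $C\subseteq E^A(r^2)$, so \eqref{two} yields $\sqrt{\lambda_C(b)}\le\sqrt{\lambda_A(b)}+r$ for all $b\in B$. Taking the supremum over $b\in C'$ we get $d(C,C')\le d(A,C')+d(A,C)$.
\end{proof}

\begin{example}
(a) Let $f,g$ be continuous convex functions on a Banach space. Adding the two subgradient inequalities gives $d(\partial f,\partial g)^2\le2\sup|f-g|$.

(b) Let $A,C$ be maximally monotone operators on a Hilbert space and $\gamma>0$. If $x+\gamma x^*=y+\gamma y^*$, then $\|x-y\|^2=-\gamma\langle x-y,x^*-y^*\rangle$. Hence the resolvents $(I+\gamma A)^{-1}$ and $(I+\gamma C)^{-1}$ differ everywhere by at most $\sqrt\gamma\,d(A,C)$.
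\end{example}

\begin{definition}
A nonempty set $F\subseteq\R_+\times B$ is \textbf{transportable} if \eqref{tr} holds for every finite family of pairs $(\varepsilon_i,b_i)\in F$ and all weights $\alpha_i\ge0$ with $\sum_i\alpha_i=1$. Such a family is a \textbf{negative simplex} if $q(\sum_i\xi_ib_i)<0$ for every $\xi\ne0$ with $\sum_i\xi_i=0$.
\end{definition}

A negative simplex has at most $m+1$ members. The next proof uses a minimal support argument of the kind known from \cite{motz}.

\begin{proposition}\label{simplex}
If \eqref{tr} holds for all negative simplices in $F$ and all positive weights, then $F$ is transportable.
\end{proposition}

\begin{proof}
Suppose that for some finite family in $F$ the function
$$g(\alpha)=\sum_i\alpha_i\big(\varepsilon_i+q(b_i)\big)-q\Big(\sum_i\alpha_ib_i\Big)$$
has a negative minimum on the unit simplex. Take a minimizer $\alpha$ with smallest support. Let $\xi\ne0$ vanish outside this support and satisfy $\sum_i\xi_i=0$. The polynomial $t\mapsto g(\alpha+t\xi)$ has a local minimum at $0$, so it equals $g(\alpha)-t^2q(\sum_i\xi_ib_i)$, and $q(\sum_i\xi_ib_i)\le0$. In the case of equality the polynomial would be constant, and a suitable $t$ would give a minimizer with smaller support. So the support of $\alpha$ is a negative simplex on which \eqref{tr} fails.
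\end{proof}

\section{The enlargement distance in SSDB spaces}

Throughout this section $B$ is an SSDB space of negative index $m$. We begin with a converse of the transportation formula.

\begin{proposition}\label{cover}
A nonempty set $F\subseteq\R_+\times B$ is contained in $G(E^A)$ for some $A\in\M(B)$ if and only if \eqref{tr} holds for all negative simplices in $F$ and all positive weights.
\end{proposition}

\begin{proof}
The necessity was noted in Section 2. Conversely, $F$ is transportable by Proposition \ref{simplex}. This means that the convex function
$$h(b)=\inf\Big\{\sum_i\alpha_i\big(\varepsilon_i+q(b_i)\big):(\varepsilon_i,b_i)\in F,\ \alpha_i\ge0,\ \sum_i\alpha_i=1,\ \sum_i\alpha_ib_i=b\Big\}$$
satisfies $h\ge q$. Theorem \ref{minimal} provides $A\in\M(B)$ with $\Phi_A\le h$. For $(\varepsilon,b)\in F$ we get $\lambda_A(b)\le h(b)-q(b)\le\varepsilon$.
\end{proof}

\begin{theorem}[Helly property]\label{helly}
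A family of balls in $\M(B)$ has a common point provided that each finite subfamily with at most $m+1$ members has one. In particular, $\M(B)$ is complete.
\end{theorem}

\begin{proof}
Denote the balls by $\Ball(A_j,r_j)$ and let $F=\bigcup_j\{r_j^2\}\times A_j$. A negative simplex in $F$ involves finitely many balls, and at most $m+1$. If $C$ is a common point of these, the simplex lies in $G(E^C)$ and so satisfies \eqref{tr}. Proposition \ref{cover} gives $A$ with $F\subseteq G(E^A)$, and $A$ belongs to all the balls.

Let $(A_n)$ be a Cauchy sequence. After finitely many terms are dropped, the numbers $r_n=\sup_{k\ge n}d(A_n,A_k)$ are finite and tend to $0$. Any finitely many of the balls $\Ball(A_n,r_n)$ contain $A_k$ for large $k$. A common point of all of them is the limit of $(A_n)$.
\end{proof}

\begin{theorem}[Jung property]\label{jung}
For every $\delta$-positive set $S\subseteq B$ there is $A\in\M(B)$ with $S\subseteq E^A(\kappa_m\delta)$. If $S$ contains a maximally $q$-positive set, then $A$ can be chosen such that, in addition, $\lambda_A\le\lambda_S$.
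\end{theorem}

\begin{proof}
Let $F_1=\{\kappa_m\delta\}\times S$. If $S$ contains some $A_0\in\M(B)$, let $F_2=\{(\lambda_S(b),b):\lambda_S(b)<\infty\}$, which is a subset of $G(E^{A_0})$. Otherwise let $F_2=\emptyset$. It suffices to check the condition of Proposition \ref{cover} for $F_1\cup F_2$.

Take a negative simplex $(\varepsilon_i,b_i)$ in this set and positive weights $\alpha_i$. Let $I$ be the set of indices of its members from $F_1$. If $I=\emptyset$, then \eqref{tr} holds because $F_2\subseteq G(E^{A_0})$. Otherwise put $\alpha_i'=\alpha_i/\sum_{k\in I}\alpha_k$ for $i\in I$, and $p=\sum_{i\in I}\alpha_i'b_i$. Since $I$ has at most $m+1$ elements, \eqref{var} gives
$$\sum_{i\in I}\alpha_i'q(b_i-p)\ge-\frac\delta2\Big(1-\sum_{i\in I}(\alpha_i')^2\Big)\ge-\kappa_m\delta.$$
The function $-q$ is nonnegative and convex on the span of the differences of the points of the simplex. For $j\notin I$ we therefore have
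$$-q(b_j-p)\le\max_{i\in I}\big(-q(b_j-b_i)\big)\le\lambda_S(b_j)=\varepsilon_j.$$
Consequently $V=\sum_i\alpha_iq(b_i-p)-q(\bar b-p)\ge-\sum_i\alpha_i\varepsilon_i$.
\end{proof}

\begin{remark}
Both theorems are sharp in every SSDB space. For each finite $n\le m$, a negative definite subspace of dimension $n$ contains points $v_0,\dots,v_n$ with $q(v_i-v_j)=-1$ for $i\ne j$. If these lie in $E^A(\varepsilon)$, then \eqref{tr} with equal weights gives $\varepsilon\ge\kappa_n$. So $\kappa_m$ cannot be lowered.

Now let $1\le n=m<\infty$ and call this subspace $N$. Then $B=N\oplus N^\perp$ and $q\ge0$ on $N^\perp$. Hence the sets $A_v=v+N^\perp$, $v\in N$, belong to $\M(B)$, and $d(A_v,A_{v'})^2=-q(v-v')$. Any $m$ of the balls $\Ball(A_{v_i},\sqrt{\kappa_{m-1}})$ contain $A_v$, where $v$ is the centroid of the corresponding vertices. The $m+1$ balls have no common point, since $\kappa_{m-1}<\kappa_m$.
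\end{remark}

For a real Hilbert space $K$ we regard $K\times B$ as an SSD space with the quadratic form $(t,b)\mapsto\|t\|^2+q(b)$. For $M\subseteq K\times B$ write $M_t=\{b:(t,b)\in M\}$.

\begin{theorem}[Kirszbraun property]\label{kirsz}
A set $M$ belongs to $\M(K\times B)$ if and only if $t\mapsto M_t$ is a nonexpansive map of $K$ into $\M(B)$. Every nonexpansive map of a nonempty subset of $K$ into $\M(B)$ has a nonexpansive extension to $K$. Any two elements of $\M(B)$ at finite distance are joined by a geodesic.
\end{theorem}

\begin{proof}
If all $M_t$ belong to $\M(B)$, then $M$ is positive exactly when $t\mapsto M_t$ is nonexpansive. In that case $M$ is maximal, because each of its sections is.

Conversely, let $M\in\M(K\times B)$ and $t\in K$. For a convex combination of points $(t_i,b_i)\in M$, identity \eqref{var}, used in $K$ and in $B$, gives
$$\sum_i\alpha_i\|t-t_i\|^2+V\ge\frac12\sum_{i,j}\alpha_i\alpha_j\big(\|t_i-t_j\|^2+q(b_i-b_j)\big)\ge0.$$
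By Proposition \ref{cover} there is $A\in\M(B)$ with $b\in E^A(\|t-t'\|^2)$ for all $(t',b)\in M$. The maximality of $M$ gives $A\subseteq M_t$. Since $M_t$ is $q$-positive, $M_t=A$.

For the second assertion, given a nonexpansive map $t\mapsto A_t$, extend the positive set $\bigcup_t\{t\}\times A_t$ to a maximal one. For the third, let $r=d(A,C)$ and extend the map $0\mapsto A$, $r\mapsto C$ to $\R$. By the triangle inequality the extension is isometric on $[0,r]$.
\end{proof}

\begin{remark}
For negative definite $q$ this is Kirszbraun's theorem, which was derived from Fitzpatrick functions by Reich and Simons \cite{rs}. Theorem \ref{kirsz} also describes the example $\R^3$ with $q(b)=b_1b_2+\frac12b_3^2$ from \cite{simons,bc}. Its maximally $q$-positive sets are exactly the $2^{-1/2}$-Lipschitz curves in the space of maximally monotone subsets of $\R^2$.
\end{remark}

The next proof follows the normal structure argument of Brodskii and Milman \cite{bm}, with intersections of balls in place of convex sets (cf. \cite{penot}).

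\begin{theorem}\label{fix}
Let $\Gamma$ be a group of isometries of $\M(B)$, and let $A\in\M(B)$ satisfy $r:=\sup_{g\in\Gamma}d(A,gA)<\infty$. Then $\Gamma$ has a fixed point in $\Ball(A,\sqrt{\kappa_m}\,r)$.
\end{theorem}

\begin{proof}
Let $\A\subseteq\M(B)$ be nonempty and of finite diameter $D$. The union $S$ of its members is $D^2$-positive. Theorem \ref{jung} gives $M\in\bigcap_{C\in\A}\Ball(C,\sqrt{\kappa_m}D)$ with $\lambda_M\le\lambda_S=\sup_{C\in\A}\lambda_C$. The last inequality shows that $M$ lies in every ball which contains $\A$.

Call a nonempty intersection of balls \emph{admissible}. The above, applied to the orbit of $A$, shows that the $\Gamma$-invariant set $\A_0=\bigcap_g\Ball(gA,\sqrt{\kappa_m}\,r)$ is admissible. By Theorem \ref{helly}, the intersection of a chain of admissible sets is admissible. So $\A_0$ contains a minimal $\Gamma$-invariant admissible set $\A$. Let $D<\infty$ be its diameter. By the first paragraph, the invariant set $\A\cap\bigcap_{C\in\A}\Ball(C,\sqrt{\kappa_m}D)$ is nonempty, hence equal to $\A$. Thus $D\le\sqrt{\kappa_m}D$, and $\A$ is a singleton.
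\end{proof}

\begin{remark}
Let $\Gamma$ be a group of isomorphisms of a reflexive space $X$, acting on $X\times X^*$ by $g(x,x^*)=(gx,x^*\circ g^{-1})$. Suppose that a maximally monotone set $A$ is almost invariant, in the sense that $gA\subseteq E^A(\varepsilon)$ for all $g$. Then $E^A(\varepsilon/2)$ contains an invariant maximally monotone set. The group need be neither bounded nor amenable.
\end{remark}

\section{The enlargement distance in nonreflexive spaces}

We now show that, without reflexivity, every countable bounded subset of a Hilbert space embeds into $\M(X\times X^*)$ in such a way that the missing points of its closed convex hull cannot be filled in.

\begin{theorem}\label{embed}
Let $X$ be a nonreflexive Banach space and $T$ a nonempty, at most countable, bounded subset of a Hilbert space $K$. There are sets $A_t\in\M(X\times X^*)$, $t\in T$, with $d(A_t,A_{t'})=\|t-t'\|$ and with the following property. If $\lambda_{A_t}(b)<\infty$ for some $t$, then there are $p\in K$ and $v\ge0$ such that
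\begin{equation}\label{formula}
\lambda_{A_t}(b)=v+\|t-p\|^2\quad\mbox{for all }t\in T,
\end{equation}
and $v=0$ is possible only if $p\in T$.
\end{theorem}

\begin{proof}
Take $(e_n)$ as in Theorem \ref{banach}(i). By Lemma \ref{lift} we may assume that it is a basis of $X$. Let $(f_n)$ be the coordinate functionals, $x_n=e_1+\dots+e_n$ and $R=\sup_n\|x_n\|$. Then $\|e_n\|\le2R$, the sequence $(f_n)$ is bounded, and $f_n(y)\to0$ for all $y\in X$.

The \emph{coordinates of index $k$} of $(y,y^*)\in B=X\times X^*$ are $f_k(y)$ and $y^*(e_k)$. The coordinates separate the points of $B$. Let $B_N$ be the span of the vectors $(e_k,0)$ and $(0,f_k)$ with $k\le N$. For $c=(u,u^*)\in\bigcup_NB_N$ let $|c|$ be the sum of the absolute values of its coordinates, and put $w(c)=-\sum_ku^*(e_k)$.

\medskip
\emph{Step 1: the construction.} Enumerate all quadruples $(t_j,c_j,\alpha_j,\gamma_j)$, $j\ge1$, in which $t_j\in T$, the vector $c_j=(u_j,u_j^*)\in\bigcup_NB_N$ has rational coordinates, and $\alpha_j>0$ and $\gamma_j$ are rational. Choose pairwise disjoint infinite sets $I_j$ of even positive integers such that $c_1,\dots,c_j\in B_{n-1}$ for all $n\in I_j$. Put $g_j=q(c_j)-\alpha_jw(c_j)$, and choose successively numbers $\beta_j$ with
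\begin{equation}\label{beta}
\beta_j\ge2j(1+|c_j|+\alpha_j+|\gamma_j|),\qquad\alpha_j\beta_j>2|g_j-\gamma_j|,\qquad\frac{\beta_j}{\alpha_j}\ge\frac{\beta_i}{\alpha_i}\quad(i<j).
\end{equation}
Let $\theta_j=(g_j-\gamma_j)/\beta_j$, so that $|\theta_j|\le\alpha_j/2$. For $n\in I_j$ and $t\in T$ define
$$s_n=c_j+(\alpha_jx_{n-1}+\theta_je_n,\,-\beta_jf_n),\qquad\tau_n=t_j,\qquad\varphi_t(n)=q(s_n)+\|t-\tau_n\|^2.$$
Then $q(s_n)=g_j-\beta_j\theta_j=\gamma_j$ and $w(s_n)=w(c_j)+\beta_j\ge\beta_j/2$. Moreover, $\|s_n\|/\beta_j$ is bounded independently of $j$ and $n\in I_j$.

Let $n\in I_j$ and $k\in I_i$, where $i\le j$ and $k\ne n$. Write $s_k=(y,y^*)$. Since $y^*(e_n)=0$, we have $\pr{s_n-c_j}{s_k}=\alpha_jy^*(x_{n-1})-\beta_jf_n(y)$. This equals $-\alpha_jw(s_k)$ if $k<n$, and $-\alpha_jw(s_k)+\alpha_j\beta_i-\beta_j\alpha_i$ if $k>n$. In both cases \eqref{beta} gives
\begin{equation}\label{key}
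\pr{s_n}{s_k}\le\pr{c_j}{s_k}-\alpha_jw(s_k).
\end{equation}
For $i=j$ the right-hand side is $2g_j-\alpha_j\beta_j<2\gamma_j$, so that $q(s_n-s_k)>0$.

Define $J\subseteq\N$ recursively by declaring $j\in J$ if and only if
$$\pr{c_j}{s_k}-\alpha_jw(s_k)-\varphi_{t_j}(k)<\gamma_j\quad\mbox{for all }k\in I_i\mbox{ with }i\in J,\ i<j.$$
In particular $1\in J$. Put $I=\bigcup_{j\in J}I_j$ and $A_t=\{s_n:n\in I,\ \tau_n=t\}$. By \eqref{key} and the case $i=j$ just treated,
\begin{equation}\label{strict}
q(s_n-s_k)+\|\tau_n-\tau_k\|^2>0\quad\mbox{for all distinct }n,k\in I.
\end{equation}

Call a function $\psi:I\to\R$ \emph{small} if there are real numbers $\eta_j\to0$ such that $|\psi|\le\eta_j\beta_j$ on $I_j$ for all $j\in J$. By \eqref{beta} and the boundedness of $T$, the constants and the functions $\varphi_t$ are small. So is each fixed coordinate of $s_n$, as a function of $n$, because the term $-\beta_jf_n$ contributes to it for at most one $n$. If $\psi$ is small and $\alpha>0$, then $\psi(n)-\alpha w(s_n)$ is bounded above on $I$.

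\medskip
\emph{Step 2: a lower bound for $\Phi_{A_t}$.} Fix $t\in T$ and $b=(y,y^*)\in B$, and put $L=2R\|y^*\|$. The function
$$H(c,\alpha)=\sup_{n\in I}\big(\pr c{s_n}-\alpha w(s_n)-\varphi_t(n)\big)$$
is finite and convex, hence continuous, on each $B_N\times(0,\infty)$. Let $c$, $\alpha$ and $\gamma>H(c,\alpha)$ be rational. Then the index $j$ of the quadruple $(t,c,\alpha,\gamma)$ belongs to $J$. Hence $A_t\ne\emptyset$, and for all $n\in I_j$
$$\Phi_{A_t}(b)\ge\pr b{s_n}-\gamma\ge\pr cb-\alpha L-\beta_jf_n(y)-\gamma.$$
Let $n\to\infty$ in $I_j$, and then let $\gamma$ decrease to $H(c,\alpha)$. By continuity we obtain
\begin{equation}\label{lower}
\Phi_{A_t}(b)\ge\pr cb-\alpha L-H(c,\alpha)\quad\mbox{for all }N,\ c\in B_N,\ \alpha>0.
\end{equation}

\medskip
\emph{Step 3: representing $b$.} Suppose that $\Phi:=\Phi_{A_t}(b)<\infty$. We show that there is a probability measure $\mu$ on $I$ with
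\begin{equation}\label{rep}
\sum_{j\in J}\beta_j\mu(I_j)<\infty,\qquad b=\sum_{n\in I}\mu(n)s_n
\end{equation}
and $\sum_n\mu(n)\varphi_t(n)\le\Phi$.

Let $P_Nb\in\R^{2N}$ be the vector of coordinates of $b$ of index at most $N$. We claim that $(P_Nb,L,\Phi)$ lies in the closure of
$$\co\{(P_Ns_n,w(s_n),\varphi_t(n)):n\in I\}+\{0\}\times\R_+^2.$$
Otherwise strict separation gives $c\in B_N$ and $\alpha,\eta\ge0$ with
$$\pr cb-\alpha L-\eta\Phi>\sup_{n\in I}\big(\pr c{s_n}-\alpha w(s_n)-\eta\varphi_t(n)\big).$$
Since $w(s_n)+\varphi_t(n)$ is bounded below, this remains true when $\alpha$ and $\eta$ are increased by the same small amount. So we may assume $\alpha,\eta>0$, and division by $\eta$ contradicts \eqref{lower}.

By the claim there are finitely supported probability measures $\mu_N$ on $I$ such that, with $L'=2(L+1)$,
\begin{gather*}
\Big\|P_Nb-\sum_n\mu_N(n)P_Ns_n\Big\|_\infty\le\frac1N,\\
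\sum_{j\in J}\beta_j\mu_N(I_j)\le L',\qquad\sum_n\mu_N(n)\varphi_t(n)\le\Phi+\frac1N.
\end{gather*}
Pass to a subsequence along which $\mu_N$ converges pointwise to some $\mu$. By Fatou's lemma, $\sum_j\beta_j\mu(I_j)\le L'$.

Next we check that no mass escapes inside a set $I_j$. For odd $k$ and $n\in I_i$, the value of $f_k$ on the first component of $s_n$ is $f_k(u_i)+\alpha_i$ if $n>k$, and $f_k(u_i)$ otherwise. Hence, for odd $k\le N$ and $j\in J$,
$$\alpha_j\,\mu_N(\{n\in I_j:n>k\})\le f_k(y)+\frac1N+L'\sup_i\frac{|f_k(u_i)|}{\beta_i}.$$
As $k\to\infty$ we have $f_k(y)\to0$. The supremum also tends to $0$, since its $i$-th term is at most $1/i$ and vanishes for large $k$. Therefore $\mu_N\to\mu$ in $\ell^1(I_j)$ for each $j\in J$.

Together with the bound $L'$, this gives $\sum_n\mu_N(n)\psi(n)\to\sum_n\mu(n)\psi(n)$ for every small $\psi$. Taking $\psi=1$ and $\psi=\varphi_t$, we see that $\mu$ is a probability measure with $\sum_n\mu(n)\varphi_t(n)\le\Phi$. The series $\sum_n\mu(n)s_n$ converges absolutely. Taking for $\psi$ the coordinates of $s_n$, we see that its sum is $b$.

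\medskip
\emph{Step 4: conclusion.} The measure in \eqref{rep} is unique. Indeed, let $\nu$ be the difference of two such measures. Evaluating the second component of $\sum_n\nu(n)s_n=0$ at $e_k$, where $k\in I_j$ and $j\in J$, gives $\beta_j\nu(k)=\sum_{i\in J}\nu(I_i)u_i^*(e_k)$. Summing the absolute values over $k\in I$, we find
$$\sum_{j\in J}\beta_j|\nu|(I_j)\le\sum_{i\in J}|c_i|\,|\nu|(I_i)\le\frac12\sum_{i\in J}\beta_i|\nu|(I_i)<\infty,$$
so $\nu=0$.

Let $t'\in T$ be arbitrary. By \eqref{strict} we have $\Phi_{A_{t'}}(s_n)\le\varphi_{t'}(n)$ for all $n\in I$. As $\Phi_{A_{t'}}$ is a supremum of continuous affine functions, it follows that $\Phi_{A_{t'}}(b)\le\sum_n\mu(n)\varphi_{t'}(n)<\infty$. Step 3, applied to $t'$, and the uniqueness of $\mu$ show that equality holds. Identity \eqref{var} extends to $\mu$ by absolute convergence. It yields \eqref{formula} with
$$p=\sum_n\mu(n)\tau_n,\qquad v=\frac12\sum_{n,k}\mu(n)\mu(k)\big(q(s_n-s_k)+\|\tau_n-\tau_k\|^2\big).$$
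By \eqref{strict}, $v\ge0$, with equality only if $\mu$ is concentrated at a single $n$. In that case $b=s_n$ and $p=\tau_n\in T$.

In particular, $\lambda_{A_t}(b)\le0$ implies $b\in A_t$. Since $A_t$ is monotone by \eqref{strict}, it is maximally monotone. Finally, for $b\in A_{t'}$ we have $v=0$ and $p=t'$, whence $d(A_t,A_{t'})=\|t-t'\|$.
\end{proof}

\begin{theorem}\label{main}
Let $X$ be a nonzero real Banach space and $\M=\M(X\times X^*)$. The following are equivalent:
\begin{enumerate}
\item[(i)] $X$ is reflexive;
\item[(ii)] $\M$ is complete;
\item[(iii)] every family of balls in $\M$ with the finite intersection property has a common point;
\item[(iv)] every nonexpansive map of a nonempty subset of a Hilbert space into $\M$ extends nonexpansively to the whole space;
\item[(v)] any two elements of $\M$ at finite distance are joined by a geodesic;
\item[(vi)] whenever $0<d(A,C)<\infty$, there is $M\in\M\setminus\{A,C\}$ with $d(A,M)+d(M,C)=d(A,C)$;
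\item[(vii)] for every $\delta>0$, each $\delta$-monotone set is contained in $E^A(\delta/2)$ for some $A\in\M$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Section 4, (i) implies all the other statements. The proof of Theorem \ref{helly} shows that (iii) implies (ii), and (iv)$\Rightarrow$(v)$\Rightarrow$(vi) is clear. It remains to refute (ii), (vi) and (vii) for nonreflexive $X$. We apply Theorem \ref{embed} three times.

Take $T=\{1/n:n\ge1\}\subseteq\R$. Suppose that the Cauchy sequence $(A_{1/n})$ has a limit $C$, and let $b\in C$. Then $v+(1/n-p)^2\le d(A_{1/n},C)^2\to0$. So $v=0$ and $p=0\notin T$, which is impossible.

Take $T=\{0,1\}\subseteq\R$. Suppose that $d(A_0,M)=r$ and $d(M,A_1)=1-r$ with $0<r<1$, and let $b\in M$. Then $v+p^2\le r^2$ and $v+(1-p)^2\le(1-r)^2$. So $v=0$ and $p=r\notin T$, which is impossible.

Take for $T$ an infinite orthonormal sequence. The set $\bigcup_tA_t$ is $2$-monotone. Suppose that it lies in $E^C(1)$ with $C\in\M$, and let $b\in C$. Then $v+\|t-p\|^2\le1$ for all $t\in T$. Passing to the limit along the sequence, we get $v+1+\|p\|^2\le1$. Once more $v=0$ and $p=0\notin T$.
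\end{proof}

\begin{remark}
In Section 4 the SSDB structure entered only through Theorem \ref{minimal}. Hence the conclusion of that theorem fails in $X\times X^*$ for every nonreflexive $X$. The nonreflexive case was left open in \cite{ms}.
\end{remark}

One might hope to rescue (vii) with a larger constant. Our last theorem excludes this outside the quasi-reflexive spaces. The vectors $u_{k,i}$ in its proof come from the triangular operator used in \cite{bueno,bbwy} to produce operators which are not of type (D). Countably many blocks of this kind also appear in the counterexample to Rockafellar's sum conjecture in \cite{bot} (see also \cite{yang}).

\begin{theorem}\label{unstable}
If the Banach space $X$ is not quasi-reflexive, then there is a $1$-monotone set $S\subseteq X\times X^*$ which is not contained in $E^A(\varepsilon)$ for any $A\in\M(X\times X^*)$ and any $\varepsilon\ge0$.
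\end{theorem}

\begin{proof}
We first find a quotient $Y$ of a closed subspace of $X$ with a biorthogonal system $(e_{k,i},f_{k,i})_{1\le k\le i}$ such that:
\begin{enumerate}
\item[(a)] $y=\lim_n\sum_{k\le i\le n}f_{k,i}(y)e_{k,i}$ for all $y\in Y$;
\item[(b)] $\lim_if_{k,i}(y)=0$ for all $k$ and all $y\in Y$;
\item[(c)] for each $k$ the sequence $x_{k,i}=e_{k,k}+\dots+e_{k,i}$, $i\ge k$, is weakly Cauchy.
\end{enumerate}
If $X$ contains a copy of $\ell^1$, take $Y$ isomorphic to $c_0$, with the unit vector basis. Otherwise take $(z_n)$ and $(D_k)$ from Theorem \ref{banach}(ii). Theorem \ref{banach}(iii) and a diagonal argument give $0=n_0<n_1<\cdots$ such that the sums $\sum_{n\in D_k,\,n\le n_i}z_n$ are weakly Cauchy in $i$ for each $k$, and $D_{k,i}:=D_k\cap(n_{i-1},n_i]\ne\emptyset$ for $k\le i$. Put $e_{k,i}=\sum_{n\in D_{k,i}}z_n$ and let $Y$ be the closed span of these vectors. The coefficients of $y\in Y$ with respect to $(z_n)$ vanish outside the sets $D_{k,i}$ and have a constant value $f_{k,i}(y)$ on each of them. This gives (a)--(c). By Lemma \ref{lift} it suffices to construct $S$ in $Y\times Y^*$.

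Put $x_{k,k-1}=0$ and $R_k=\sup_i\|x_{k,i}\|$. Let $|\rho_k|=(4^kR_k)^{-2}$, with $\rho_1>0$ and $\rho_k<0$ for $k\ge2$. Define
$$u_{k,i}=\big(\rho_k(x_{k,i}+x_{k,i-1}),\,f_{k,i}\big),\qquad\sigma_k(y,y^*)=\lim_iy^*(x_{k,i}).$$
Then $\pr{u_{k,i}}{u_{l,j}}$ equals $2\rho_k$ for $k=l$ and $0$ otherwise, while $\sigma_l(u_{k,i})$ equals $1$ for $k=l$ and $0$ otherwise. Let $W$ be the subspace of all $b$ such that, for every $k$, the number $\pr b{u_{k,i}}$ does not depend on $i$. It contains all the $u_{k,i}$.

Let $b=(y,y^*)\in W$ and $a_{k,i}=y^*(x_{k,i})$. By (b) and (c), the common value of the numbers $\pr b{u_{k,i}}$ is $2\rho_k\sigma_k(b)$. Thus $f_{k,i}(y)=\rho_k(2\sigma_k(b)-a_{k,i}-a_{k,i-1})$, and by telescoping
$$\sum_{i=k}^nf_{k,i}(y)\,y^*(e_{k,i})=\rho_k\big(2\sigma_k(b)a_{k,n}-a_{k,n}^2\big).$$
The right-hand side has absolute value at most $3\cdot16^{-k}\|y^*\|^2$. Put $\xi_k=|\rho_k|^{1/2}\sigma_k$. By (a) and dominated convergence,
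\begin{equation}\label{lorentz}
q(b)=\xi_1(b)^2-\sum_{k\ge2}\xi_k(b)^2,\qquad|\xi_k(b)|\le4^{-k}\|y^*\|\qquad(b\in W).
\end{equation}
Every finitely supported sequence is of the form $\xi(b)=(\xi_k(b))_k$ with $b\in W$.

Let $\omega_k=\sqrt3\,2^{1-k}$ for $k\ge2$, so that $\sum_{k\ge2}\omega_k^2=1$, and define
$$U=\Big\{b\in W:\xi_1(b)=\sum_{k\ge2}\omega_k\xi_k(b)\Big\},\qquad S=\{b\in U:q(b)\ge-1/4\}.$$
By the Cauchy--Schwarz inequality, $q\le0$ on $U$. Equality requires $(\xi_k(b))_{k\ge2}$ to be a multiple of $\omega$, and by the decay in \eqref{lorentz} this forces $\xi(b)=0$. Since $\sqrt{-q}$ is a seminorm on $U$, the set $S$ is $1$-monotone.

Suppose that $S\subseteq E^A(\varepsilon)$ with $A$ maximally monotone, and let $a\in A$. For $s\in S$ we have $\pr as\le\varepsilon+q(a)$. By symmetry and homogeneity,
\begin{equation}\label{bound}
|\pr ab|\le2\big(\varepsilon+q(a)\big)\sqrt{-q(b)}\quad\mbox{for all }b\in U.
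\end{equation}
The choice $b=u_{k,i}-u_{k,j}$ shows that $a\in W$. Next let $r_n=\sum_{k=2}^n\omega_k^2$ and take $b_n\in U$ with $\xi(b_n)=(r_n,\omega_2,\dots,\omega_n,0,\dots)$. Then $q(b_n)=r_n^2-r_n\to0$, so \eqref{bound} and \eqref{lorentz} give
$$0=\lim_n\pr a{b_n}=2\Big(\xi_1(a)-\sum_{k\ge2}\omega_k\xi_k(a)\Big).$$
Hence $A\subseteq U$. As $A$ is monotone, $\xi$ is constant on $A$. But then $q(a+u_{1,1}-a')=\rho_1>0$ for all $a'\in A$. So $\lambda_A(a+u_{1,1})<0$, which contradicts the maximality of $A$.
\end{proof}

\begin{remark}
Consider the statement that every $\delta$-monotone subset of $X\times X^*$ lies in $E^A(c\,\delta)$ for some maximally monotone $A$. For reflexive $X$ it holds exactly when $c\ge\kappa_{\dim X}$. If $X$ is not quasi-reflexive, it holds for no $c$. For the remaining spaces, such as the James space, Theorem \ref{main} excludes $c\le1/2$, and we do not know whether a larger constant works.
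\end{remark}

\end{document}
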